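# The price of a random seed: bisimulation metrics in determinized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deterministic Markov Decision Process (MDP), bisimulation metrics can be computed without optimal transport, and any simulator becomes deterministic once its random seed is fixed. We ask how much this device distorts the metric when the simulator is designed as well as possible. For $n$ states and horizon $H=1/(1-\gamma)$, the answer separates the on-policy metric from the original one. For the on-policy metric, distortion $n-1$ is always achievable, at every horizon. A polynomial loss is unavoidable, and the loss can be exponential if fresh noise is drawn at each step. For the original metric the worst-case distortion is $(1+H)^{\Theta(n)}$, and eleven states already force distortion $H/9$. Approximating the least distortion of a given MDP is NP-hard.

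## 1 Introduction

Let $\mathcal M=\langle \mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma\rangle$ be a **finite MDP** with $n\ge2$ states, transition laws $\mathcal P(s,a)$, real rewards $\mathcal R(s,a)$ and discount $\gamma\in(0,1)$. We call $H=1/(1-\gamma)$ its horizon. Bisimulation metrics (Ferns, Panangaden, and Precup 2004) measure how differently two states of $\mathcal M$ behave.

Castro (2020) introduced an on-policy version of these metrics and gave scalable algorithms for both versions in deterministic MDPs, where the Wasserstein term reduces to the distance between two successor states. Stochastic MDPs were left for future work. There is an apparent shortcut. A simulator is a deterministic program that reads a stream of random numbers, so one can give both states the same stream and average the deterministic update.

The difficulty is that the bisimulation metric chooses a separate coupling for each pair of states, while one simulator has to serve all pairs. Suppose each of three states moves to one of the other two, uniformly at random. Any two of them can be made to meet with probability $1/2$. However, a single draw of all three successors merges at most one pair, so some pair meets with probability at most $1/3$.

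Over one step, such losses can always be held to a factor $O(\log n)$ (see Section 6). We study how they accumulate over time. Our contributions are:

1. A simulator with i.i.d. noise and distortion at most $(1+H)^{n-1}$, for every MDP.
2. For the on-policy metric, a simulator with distortion at most $n-1$, a polynomial lower bound for all simulators, and an exponential lower bound for those without memory.
3. For the original metric, a lower bound of $(1+H)^{\Omega(n)}$ that holds even when the noise has memory, and NP-hardness of approximating the least distortion.

The resulting worst-case distortions are as follows. All hidden constants are absolute.

| | Independent noise at each step | Noise with memory |
|---|---|---|
| On-policy metric $d^\pi_\sim$ | between $2^{\Omega(n)}$ and $(1+H)^{n-1}$ | $n^{\Theta(1)}$ |
| Original metric $d_\sim$ | $(1+H)^{\Theta(n)}$ | $(1+H)^{\Theta(n)}$ |

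## 2 Background

Write $c_a(s,t)=|\mathcal R(s,a)-\mathcal R(t,a)|$. For a pseudometric $d$, let $\mathcal W_1(d)(\mu,\nu)$ be the minimum of $\mathbb E\,d(X,Y)$ over couplings $(X,Y)$ of $\mu$ and $\nu$. The **bisimulation metric** $d_\sim$ is the unique fixed point of the monotone contraction

$$\mathcal F(d)(s,t)=\max_{a}\Big(c_a(s,t)+\gamma\,\mathcal W_1(d)\big(\mathcal P(s,a),\mathcal P(t,a)\big)\Big).\tag{1}$$

A coupling is *optimal* if it attains $\mathcal W_1(d_\sim)$.

We call an MDP with one action a **chain**, and omit its action from the notation. Averaging rewards and transitions under a policy $\pi$ gives a chain. The **on-policy metric** $d^\pi_\sim$ of Castro (2020) is the bisimulation metric of that chain. Every chain arises in this way, so we state on-policy results for chains.

We use two standard facts.

**Comparison.** Let $f\ge0$ be defined on a set $Z$ of pairs of states. Suppose that for every $(s,t)\in Z$ and every $a$, some coupling $(X,Y)$ of $\mathcal P(s,a)$ and $\mathcal P(t,a)$ is supported on $Z$ and satisfies $c_a(s,t)+\gamma\,\mathbb E f(X,Y)\le f(s,t)$. Then $d_\sim\le f$ on $Z$, by induction on the iterates $\mathcal F^k(0)$. We always take $f$ symmetric, and zero on the diagonal.

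**Gluing.** Given a distribution at each vertex of a forest and a coupling on each edge, there is a joint distribution that realizes all these couplings (Villani 2008). To obtain it, sample each root, and then each child given its parent.

## 3 Seeded bisimulation metrics

**Definition 1.** A **seeding** of $\mathcal M$ is a random sequence $N=(N_0,N_1,\dots)$ of maps $N_k:\mathcal S\times\mathcal A\to\mathcal S$ such that, for all $k,s,a,s'$,

$$\Pr\big(N_k(s,a)=s'\mid N_0,\dots,N_{k-1}\big)=\mathcal P(s,a)(s').$$

It is **memoryless** if the maps $N_k$ are independent.

Each outcome of $N$ is a deterministic MDP on $\mathcal S\times\mathbb N$, in which action $a$ takes $(s,k)$ to $(N_k(s,a),k+1)$. A seeding may be designed with full knowledge of $\mathcal M$ and unlimited computation.

**Definition 2.** A **tester** chooses each action $a_k$ as a function of $N_0,\dots,N_{k-1}$ and of private coins independent of $N$. Starting from $X_0=s$ and $Y_0=t$, let $X_{k+1}=N_k(X_k,a_k)$ and $Y_{k+1}=N_k(Y_k,a_k)$. The **seeded metric** is

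$$d_N(s,t)=\sup_{\text{testers}}\ \mathbb E\sum_{k\ge0}\gamma^k c_{a_k}(X_k,Y_k).$$

For a chain, $d_N$ is exactly the average of the bisimulation metrics of the deterministic MDPs above, taken at time $0$. With several actions that average is at least $d_N$, because it lets actions depend on future noise. Our lower bounds therefore apply to the average too.

**Lemma 1.** *Let $N$ be a seeding.*

*(a) $d_N$ is a pseudometric, and $d_N\ge d_\sim$.*

*(b) If the maps $N_k$ are i.i.d., then $d_N$ is the unique fixed point of*

$$\mathcal F_N(d)(s,t)=\max_a\Big(c_a(s,t)+\gamma\,\mathbb E\,d\big(N_0(s,a),N_0(t,a)\big)\Big),\tag{2}$$

*and comparison holds for $d_N$ with the couplings given by $N_0$.*

*(c) Let $\underline d$ be the pointwise infimum of the seeded metrics of all seedings. For every tester and every $k$,*

$$d_N(s,t)\ge\mathbb E\Big[\sum_{i<k}\gamma^ic_{a_i}(X_i,Y_i)+\gamma^k\,\underline d(X_k,Y_k)\Big].$$

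*If $N$ is memoryless, the infimum may be restricted to memoryless seedings.*

Complete proofs of all results are in the appendix. Equation (2) is the deterministic update of Castro (2020), averaged over the noise. By (a), $d_N$ inherits the bounds on value differences that $d_\sim$ provides. The question is how much looser they become.

**Definition 3.** The **distortion** $\kappa(\mathcal M)$ is the infimum of the $K\ge1$ such that $d_N\le K d_\sim$ for some seeding $N$. Restricting to memoryless seedings defines $\kappa_0(\mathcal M)\ge\kappa(\mathcal M)$.

Although an error is made at every step of an infinite run, the distortion is finite.

**Theorem 1.** *Every MDP has an i.i.d. seeding with $d_N\le(1+H)^{n-1}d_\sim$.*

*Sketch.* Glue optimal couplings along a minimum spanning tree of $d_\sim$. Then apply comparison to an ultrametric in which each tree edge is inflated $1+H$ times more than the next longer one.

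## 4 Seeding the on-policy metric

For each fixed discount, the exponential dependence on $n$ in Theorem 1 is necessary, even for chains.

**Theorem 2.** *For every $\gamma$ and $m\ge1$, there is a chain with $15m+3$ states and $\kappa_0\ge\frac12(4/3)^m$.*

*Sketch.* Repeat the three-state example $m$ times, with a random rotation before each repetition. A memoryless seeding cannot tell which pair it should favor.

Memory removes the exponential loss, and gives a bound that does not involve the horizon.

**Theorem 3.** *Every chain has $\kappa\le n-1$.*

*Sketch.* Let the spanning tree move with the trajectories of its vertices. When collisions create a cycle, permanently discard the edge of that cycle that was longest at time $0$. The expected cost of each edge is at most its initial length.

One might hope that a better tree would recover the logarithmic bound known for a single step. No seeding can do this in general.

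**Theorem 4.** *There is an absolute constant $\alpha>0$ such that, for all sufficiently large $n$ and every $\gamma$, some chain with $n$ states has $\kappa\ge n^\alpha$.*

*Sketch.* Many pairs of trajectories are funneled through a tree of junctions. At each junction, the pairs that a seeding serves almost optimally form a forest inside a complete graph. Most pairs therefore lose a constant factor at half of their junctions.

## 5 Seeding the original metric

The seeding of Theorem 3 tracks where every trajectory is. Its proof would also work with several actions if the noise could depend on the actions already taken. A stream fixed in advance lacks this information, and the following MDP exploits that.

**Definition 4.** Let $G=(V,E)$ be a graph with $E\ne\emptyset$, and let $q\ge2$. The MDP $\mathcal M(G,q)$ cycles through three kinds of states.

- **Entry states** $s^+,s^-$ have reward $0$. The action names an edge $vw$, with a fixed orientation. It sends $s^+$ to $v$ and $s^-$ to $w$.
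- **Vertex states** $v\in V$ have reward $2$. Every action sends $v$ to $(v,b)$, where the color $b\in\mathbb Z_q$ is uniform.
- At **colored states**, the action names one colored state, which is *marked*. The other states of its color are *flagged*, and the rest are *plain*. Flagged states have reward $5$, and the others have reward $4$. The marked state moves to $s^+$, and all others move to $s^-$.

Where one kind of state needs fewer actions than another, the surplus actions duplicate a listed one.

**Theorem 5.** *If $G$ is $q$-colorable, then $\kappa_0(\mathcal M(G,q))\le5/2$. Otherwise $\kappa(\mathcal M(G,q))\ge H/(3|E|)$.*

*Sketch.* Two trajectories with different colors can show a reward difference only by merging, and a pairwise coupling can always give them different colors. With equal colors they can show a difference and stay apart. A seeding must color all of $G$ at once, so the tester can repeatedly probe for a monochromatic edge.

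**Corollary 1.** *(a) There is an MDP with eleven states, whose transitions and rewards do not depend on $\gamma$, in which $d_\sim(s^+,s^-)=\gamma^2$ while $d_N(s^+,s^-)\ge\gamma^2H/9$ for every seeding.*

*(b) For every fixed integer $r\ge1$, it is NP-hard to approximate $\kappa$ or $\kappa_0$ within a factor $2^{n^r}$, for MDPs whose data, including $\gamma$, are rational and written in binary.*

In (a) no distance can exceed $5H$. Thus, as $\gamma\to1$, the true distance becomes a vanishing fraction of the largest possible one, while every seeded distance remains a constant fraction of it. Stacking copies of this example shows that Theorem 1 is tight up to a constant in the exponent.

**Theorem 6.** *For every $\gamma$ and $m\ge1$, there is an MDP with $11m+2$ states and twelve actions such that*

$$\kappa\ge\max\{4/3,\ H/10\}^m\ge(1+H)^{m/10}.$$

*Sketch.* Replace the extra reward of a flagged state by a small probability of separating the trajectories in the next copy. The losses of the copies then multiply.

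## 6 Related work

Making an MDP deterministic by fixing its random numbers is the idea behind PEGASUS (Ng and Jordan 2000). An i.i.d. seeding of a chain is known as a grand coupling, and Grimmett and Holmes (2025) study the coalescence of such couplings. Kaya, Ghasemi, and Hashemi (2026) study MDPs whose outcomes are coupled across actions.

The closest work on bisimulation is the entangled bisimulation of Bertran et al. (2022), which replaces the optimal coupling by shared noise. For one action, its reward-based version is $d_N$ for a particular i.i.d. seeding. They show that it is an upper bound, and give sufficient conditions for exactness that involve coordinatewise independent transitions. Sixta and Rosenthal (2026) give monotonicity conditions under which common random numbers are optimal. We instead optimize over all seedings of a finite MDP and bound the ratio that remains. Other routes to stochastic systems use independent couplings (Castro et al. 2021) or optimize the coupling from samples (Calo et al. 2025).

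The one-step problem is well understood. Any family of distributions on an $n$-point metric space has a joint coupling that is within a factor $O(\log n)$ of optimal for every pair (Kleinberg and Tardos 2002; Charikar 2002; Fakcharoenphol, Rao, and Talwar 2004). Li and Anantharam (2019) extend this to any $n$ distributions on a complete separable metric space. Their result does not contradict Theorem 4, because in a seeding, trajectories that meet must stay together.

Two of our ingredients are classical. Uniform distributions on all but one point are a standard obstruction in correlated sampling (Angel and Spinka 2019; Bavarian et al. 2020). The tension between coloring each edge and coloring a whole graph underlies the odd-cycle and coloring games of Cleve et al. (2004). To our knowledge, the accumulation of these obstructions over time and the resulting separation between the two metrics are new.

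## 7 Conclusion

Fixing the seed removes optimal transport from the bisimulation update, at a price that depends on the metric. The on-policy metric loses only a polynomial factor, provided the noise has memory. The original metric can lose a factor proportional to the horizon for every eleven states.

Two gaps remain. Our exponent $\alpha$ in Theorem 4 is very small, and we do not know whether the linear bound of Theorem 3 is tight. We also do not know whether $\kappa_0$ is bounded for chains by a function of $n$ alone.

## Appendix: Proofs of the theoretical results

### Proof of Lemma 1

(a) A fixed tester chooses its actions without reference to the starting pair. Its expected cost is therefore a pseudometric, and so is the supremum $d_N$.

Now fix $(s,t)$, and take the tester that plays a maximizer in (1) for $d_\sim$ at $(X_k,Y_k)$. Given the past, $(X_{k+1},Y_{k+1})$ is a coupling of the two transition laws. Hence

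$$d_\sim(X_k,Y_k)\le c_{a_k}(X_k,Y_k)+\gamma\,\mathbb E\big[d_\sim(X_{k+1},Y_{k+1})\mid N_0,\dots,N_{k-1}\big].$$

Iterating gives $d_\sim(s,t)\le d_N(s,t)$.

(b) The map $N_k$ is independent of everything the tester has seen. So $d_N$ is the optimal value function of a finite discounted MDP on pairs of states, whose Bellman operator is (2) (Puterman 1994). Comparison follows by induction on $\mathcal F_N^k(0)$.

(c) Given $N_0,\dots,N_{k-1}$ and the tester's coins, the sequence $(N_k,N_{k+1},\dots)$ is again a seeding. It is memoryless if $N$ is. At time $k$, switch to a tester that is within $\varepsilon$ of optimal for this seeding and the pair $(X_k,Y_k)$, and let $\varepsilon\to0$. ∎

### Spanning trees

The next two proofs share the following notation. Take a minimum spanning tree of the complete graph on $\mathcal S$ with lengths $d_\sim$. List its edges as $e_1,\dots,e_{n-1}$, with lengths $\ell_1\le\dots\le\ell_{n-1}$. Put $\ell_0=0$ and $L_j=\ell_1+\dots+\ell_j$.

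The *rank* $\operatorname{rk}(s,t)$ is the least $j\ge0$ such that $e_1,\dots,e_j$ connect $s$ to $t$. It satisfies

$$\operatorname{rk}(s,t)\le\max\{\operatorname{rk}(s,x),\operatorname{rk}(x,t)\},\qquad \ell_{\operatorname{rk}(s,t)}\le d_\sim(s,t).\tag{3}$$

The second inequality holds because otherwise exchanging $e_{\operatorname{rk}(s,t)}$ for $st$ would shorten the tree. We apply maps to an edge by applying them to its endpoints.

### Proof of Theorem 1

For each action $a$, glue optimal couplings of the laws $\mathcal P(s,a)$ along the tree. This gives a random map $F_a:\mathcal S\to\mathcal S$. Draw these maps independently, and let the $N_k$ be i.i.d. copies of $(s,a)\mapsto F_a(s)$. By (1),

$$c_a(e_i)+\gamma\,\mathbb E\,d_\sim(F_a(e_i))\le\ell_i.\tag{4}$$

For $0\le j\le n-1$, define

$$\lambda_j=(1+H)^{n-1-j},\qquad U_j=H\sum_{i=1}^j\lambda_i\ell_i,\qquad U(s,t)=U_{\operatorname{rk}(s,t)}.$$

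Then $U_j$ is nondecreasing, $\lambda_j\ge1$, and $U_j\ge H\lambda_jL_j$. Since $H\lambda_i=\lambda_{i-1}-\lambda_i$, for $i>j$ we have $U_i-U_j\le(\lambda_j-\lambda_i)\ell_i\le\lambda_j\ell_i$. With (3), this gives

$$U(x,y)\le U_j+\lambda_j\,d_\sim(x,y)\qquad\text{for all }x,y,j.\tag{5}$$

Let $s\ne t$ have rank $j$. The tree path $\Pi$ between them uses only edges of index at most $j$. By (3) and (5),

$$U(F_a(s),F_a(t))\le\max_{e\in\Pi}U(F_a(e))\le U_j+\lambda_j\sum_{e\in\Pi}d_\sim(F_a(e)).$$

Also $c_a(s,t)\le\lambda_j\sum_{e\in\Pi}c_a(e)$. Using (4),

$$c_a(s,t)+\gamma\,\mathbb E\,U(F_a(s),F_a(t))\le\gamma U_j+\lambda_jL_j\le\gamma U_j+U_j/H=U(s,t).$$

Lemma 1(b) gives $d_N\le U$. Finally, (5) with $j=0$ gives $U\le(1+H)^{n-1}d_\sim$. ∎

### Proof of Theorem 3

We construct the maps in order. Let $\Phi_k=N_{k-1}\circ\dots\circ N_0$, where $\Phi_0$ is the identity. Call $e_i$ *active at time $k$* if the endpoints of $\Phi_k(e_i)$ are distinct and are not connected by $\Phi_k(e_1),\dots,\Phi_k(e_{i-1})$. Let $I_{i,k}$ be the indicator of this event. We have three properties:

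1. The images of the active edges form a forest.
2. For each $j$, the images of the active edges among $e_1,\dots,e_j$ connect the same states as the images of all of $e_1,\dots,e_j$.
3. $I_{i,k+1}\le I_{i,k}$.

The first two follow by adding the edges in order. The third holds because $N_k$ maps a connected set of edges to a connected set of edges.

Given $N_0,\dots,N_{k-1}$, draw $N_k$ by gluing optimal couplings along the forest, with all remaining states as isolated vertices. This defines a seeding. By (1) and property 3,

$$I_{i,k}\,d_\sim(\Phi_k(e_i))\ge I_{i,k}\,c(\Phi_k(e_i))+\gamma\,\mathbb E\big[I_{i,k+1}\,d_\sim(\Phi_{k+1}(e_i))\mid N_0,\dots,N_{k-1}\big].$$

Iterating gives

$$\mathbb E\sum_k\gamma^kI_{i,k}\,c(\Phi_k(e_i))\le\ell_i.$$

Let $(s,t)$ have rank $j$. Then $\Phi_k(s)$ and $\Phi_k(t)$ are connected by the images of $e_1,\dots,e_j$. By property 2 and the triangle inequality,

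$$c(\Phi_k(s),\Phi_k(t))\le\sum_{i\le j}I_{i,k}\,c(\Phi_k(e_i)).$$

Therefore $d_N(s,t)\le L_j\le j\ell_j\le(n-1)\,d_\sim(s,t)$. ∎

### Proof of Theorem 2

Take disjoint layers $A_j=\mathbb Z_3$ for $0\le j\le m$, and $B_j=\mathbb Z_3^2$ and $C_j=\mathbb Z_3$ for $1\le j\le m$. Identify $\mathbb Z_3$ with $\{0,1,2\}$. For $j\ge1$:

- $x\in A_j$ moves to $(l,x+l)\in B_j$, with $l$ uniform.
- $(l,y)\in B_j$ has reward $l$ and moves to $y\in C_j$.
- $y\in C_j$ moves to $y+1$ or $y-1$ in $A_{j-1}$, with equal probabilities.

The state $x\in A_0$ is absorbing, with reward $(1-\gamma)x/2$. All other rewards are $0$. Distinct states of $A_0$ are at distance $1/2$ or $1$.

*The true distance.* Couple two trajectories so that they use the same $l$ and meet with probability $1/2$ on leaving $C_j$. This shows that distinct states of $A_m$ have $d_\sim\le(\gamma^3/2)^m$.

*The seeded distance.* Define $\underline d$ using memoryless seedings. Let $r_j$ be the minimum of $1$ and the values of $\underline d$ on pairs of distinct states of $A_j$. Then $r_0=1/2$.

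Fix a memoryless seeding and start from $x\ne x'$ in $A_j$. The shift $l$ drawn by the first trajectory is uniform and independent of $N_2$. So $\{x+l,x'+l\}$ is a uniform pair in $C_j$, independent of $N_2$. As a map $\mathbb Z_3\to\mathbb Z_3$, the restriction of $N_2$ to $C_j$ has no fixed point. It is therefore nonconstant, and separates at least two of the three pairs.

Thus $N_2$ separates $x+l$ from $x'+l$ with probability at least $2/3$. On this event, either the second trajectory drew a different shift, which costs at least $\gamma$, or the trajectories occupy distinct states of $A_{j-1}$ at time $3$. Lemma 1(c) gives $r_j\ge\frac23\gamma^3r_{j-1}$. Hence $r_m\ge\frac12(2\gamma^3/3)^m$, and dividing by $(\gamma^3/2)^m$ proves the theorem. ∎

### Proof of Theorem 4

Set

$$q=513,\quad B=\binom q2=256q,\quad \eta=\frac1{2(q-1)},\quad p=\frac{1-(q-2)\eta}2,\quad \varepsilon=\frac1{8q^2}.$$

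Note that $1/4<p<1$.

*The chain.* Take a complete $B$-ary tree of height $m\ge1$. Index the children of each internal node by the edges of the complete graph on $[q]=\{1,\dots,q\}$. Every node has two *output* states. An internal node $z$ also has three further layers of its own, described by the following transitions.

1. The two outputs of the child indexed by $vw$ move to the *base* states $v$ and $w$ of $z$, respectively.
2. The base state $v$ moves to $(0,v)$ with probability $1/2$, and to $(1,y)$ with probability $\eta$ for each $y\in[q]\setminus\{v\}$. The state $(b,y)$ has reward $b$, which we call its *tag*.
3. The state $(b,y)$ moves to $(h,h(y))$, where $h:[q]\to\{0,1\}$ is uniform. The reward at $(h,i)$ is the index of $h$ in a fixed enumeration of these functions.
4. The state $(h,i)$ moves to output $i$ of $z$.

The outputs of the root are absorbing, with rewards $0$ and $1-\gamma$. All other rewards are $0$. There are at most $CB^m$ states, for an absolute constant $C$.

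*The true distance.* Couple two trajectories so that they draw the same $b$ and the same $h$, and meet in step 2 with probability $(q-2)\eta$. They pass a node without reward differences and remain apart with probability $p$. Hence the two outputs of each leaf satisfy

$$d_\sim\le\gamma^{4m}p^m.\tag{6}$$

*One node.* Fix a seeding and a node $z$ of height $j$. Trajectories started at leaves below $z$ reach its base at time $4j-3$. Put $F=N_{4j-3}$ and $F'=N_{4j-2}$. For $e=vw$, let $\xi_{z,e}$ be the indicator of the event that $F(v)$ and $F(w)$ have different tags, or $F'(F(v))\ne F'(F(w))$. Define

$$p_{z,e}=\mathbb E[\xi_{z,e}\mid N_0,\dots,N_{4j-4}],$$

and call $e$ *cheap at $z$* if $p_{z,e}<(1+\varepsilon)p$.

**Claim.** Almost surely, $p_{z,e}\ge p$ for all $e$, and the cheap edges at $z$ form a forest.

To prove the claim, condition on $N_0,\dots,N_{4j-4}$. Let $\beta_e$ be the probability that $F(v)$ and $F(w)$ have different tags. Their only common possible values are the states $(1,y)$ with $y\notin e$, so

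$$\delta_e:=(q-2)\eta-\Pr(F(v)=F(w))\ge0.$$

Suppose $F(v)=(b,y)$ and $F(w)=(b,y')$ with $y\ne y'$. Their images under $F'$ can agree only if the function $h$ drawn by the first has $h(y)=h(y')$. Given $F$, this has probability $1/2$. Therefore

$$p_{z,e}\ge\beta_e+\tfrac12\big(1-\beta_e-\Pr(F(v)=F(w))\big)=p+\tfrac12(\beta_e+\delta_e).$$

This proves the first assertion.

Call $e$ *broken* if $F(v)$ and $F(w)$ have different tags, or if for some $y\notin e$ exactly one of them equals $(1,y)$. A union bound gives

$$\Pr(e\text{ is broken})\le\beta_e+2\delta_e\le4(p_{z,e}-p).$$

Let $\Gamma$ be a cycle, and fix distinct vertices $v,y$ on it. With probability $\eta$ we have $F(v)=(1,y)$. Suppose that this happens and no edge of $\Gamma$ is broken. Since $\Gamma-y$ is connected, all its vertices are sent to $(1,y)$. All tags on $\Gamma$ agree, so $F(y)=(1,y')$ for some $y'\ne y$. The graph $\Gamma-y'$ is connected and contains $y$, so all its vertices are sent to $(1,y')$. A vertex of $\Gamma$ outside $\{y,y'\}$ now has two images, a contradiction.

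It follows that $4\sum_{e\in\Gamma}(p_{z,e}-p)\ge\eta$. As $\Gamma$ has at most $q$ edges, one of them has $p_{z,e}-p\ge\eta/(4q)>\varepsilon p$. That edge is not cheap, and the claim follows.

*Averaging over leaves.* For a leaf $o$, let $(z_1,e_1),\dots,(z_m,e_m)$ be its ancestors, each with the index of the child leading to $o$. Define

$$\Xi_o=\prod_j\xi_{z_j,e_j},\qquad Z_o=\prod_j\frac{\xi_{z_j,e_j}}{p_{z_j,e_j}}.$$

Start two trajectories at the outputs of $o$, and suppose $\Xi_o=1$. By induction along the ancestors, either they incur a reward difference of at least $1$ before time $4m$, or they reach distinct outputs of the root. Their seeded distance is thus at least $\gamma^{4m}\,\mathbb E\,\Xi_o$.

Successive conditioning gives $\mathbb E Z_o=1$, and the claim gives $Z_o\le4^m$. Call $o$ *favored* if at least $m/2$ of the edges $e_j$ are cheap. In every outcome, each node has fewer than $q$ cheap edges. So for a fixed set $J$ of heights, at most a fraction $(q/B)^{|J|}$ of the leaves have cheap edges at all heights in $J$. The fraction of favored leaves is therefore always at most $2^m(q/B)^{m/2}=8^{-m}$.

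A leaf that is not favored has $\Xi_o\ge p^m(1+\varepsilon)^{m/2}Z_o$. Averaging over the $B^m$ leaves,

$$B^{-m}\sum_o\mathbb E\,\Xi_o\ge p^m(1+\varepsilon)^{m/2}\big(1-4^m8^{-m}\big)\ge\tfrac12p^m(1+\varepsilon)^{m/2}.$$

With (6), this gives $\kappa\ge\frac12(1+\varepsilon)^{m/2}$. Given $n$, take the largest $m$ with $CB^m\le n$ and pad with unreachable absorbing states. The theorem follows for any positive $\alpha<\log(1+\varepsilon)/(2\log B)$. ∎

### Proof of Theorem 5

*The true distances.* Let $f$ equal $\gamma^2$ on the entry pair, $\gamma$ on adjacent vertex states, and $1$ on colored states of different colors. We check the hypothesis of comparison.

The entry pair moves to an edge, and two vertices can be coupled to receive different colors. Of two states with different colors, at least one is plain. If the other is plain, they merge at cost $0$. If it is flagged, they merge at cost $1$. If it is marked, they move to the entry pair at cost $0$, and $\gamma\cdot\gamma^2\le1$. Hence $d_\sim\le f$.

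For any two distinct colored states, some action flags exactly one. If their colors agree, mark one of them. Otherwise, mark another state of the first one's color. So $d_\sim\ge1$ on distinct colored states. It follows that $d_\sim\ge\gamma$ on distinct vertex states, and that $d_\sim(s^+,s^-)=\gamma^2$.

*Colorable graphs.* Let $\chi$ be a proper coloring. Set $N_k(v,a)=(v,\chi(v)+\zeta_k)$, where the $\zeta_k\in\mathbb Z_q$ are i.i.d. and uniform. All other transitions are deterministic.

Adjacent vertices always receive different colors, so the check above also gives $d_N(s^+,s^-)\le\gamma^2$. Consequently $d_N\le2$ on colored states, and $d_N\le2\gamma$ on vertex states. Two trajectories started at states of different kinds remain at different kinds forever, and their rewards always differ by between $2$ and $5$. In every case $d_N\le\frac52d_\sim$.

*Non-colorable graphs.* Fix a seeding and start from $(s^+,s^-)$. The tester first names an edge chosen uniformly with its private coins. It then plays a fixed action $a$. Finally it marks the state $X_2$.

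The map $N_1(\cdot,a)$ colors $G$, so it has a monochromatic edge. This map is independent of the tester's coins. Hence $Y_2$ is flagged with probability at least $1/|E|$. In every case $(X_3,Y_3)=(s^+,s^-)$. Lemma 1(c) gives

$$\underline d(s^+,s^-)\ge\gamma^2/|E|+\gamma^3\,\underline d(s^+,s^-).$$

Since $1-\gamma^3\le3/H$, we obtain $\underline d(s^+,s^-)\ge\gamma^2H/(3|E|)$. ∎

### Proof of Corollary 1

For (a), apply the preceding proof to the triangle with $q=2$. There are $2+3+6=11$ states.

For (b), deciding whether a graph is $3$-colorable is NP-complete (Garey, Johnson, and Stockmeyer 1976). Given $G$, build $\mathcal M(G,3)$, which has $n=2+4|V|$ states. Choose $H=8|E|\,2^{n^r}$, so that $\gamma$ has polynomially many bits. By Theorem 5, both $\kappa$ and $\kappa_0$ are at most $5/2$ if $G$ is $3$-colorable, and both exceed $\frac52\,2^{n^r}$ otherwise. ∎

### Proof of Theorem 6

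*The MDP.* Let $\theta=(1-\gamma)/3$. Level $0$ consists of two absorbing states $s_0^+$ and $s_0^-$, with rewards $\gamma-1$ and $0$. Their distance is $1$.

Each level $j=1,\dots,m$ contains the eleven states of the triangle example, with entry states $s_j^\pm$. Entry and vertex states move as in Definition 4. Every reward in level $j$ equals $j$, so states in different levels have $\underline d\ge1$.

At colored states, an action marks one of the six states and chooses one of two modes.

- **Continue.** With probability $1-\theta$, move to $s_j^+$ if marked and to $s_j^-$ otherwise. With probability $\theta$, move to $s_{j-1}^+$ if flagged and to $s_{j-1}^-$ otherwise.
- **Stop.** Move to $s_{j-1}^+$ with probability $0$ if marked, $\theta$ if plain, and $2\theta$ if flagged. Otherwise move to $s_{j-1}^-$.

*The true distance.* Let $D_j=(\gamma^3\theta)^j$ and $f(s_j^+,s_j^-)=D_j$ for $j\ge0$. In each level $j\ge1$, let $f=D_j/\gamma$ on distinct vertex states. On states of different colors in that level, let $f=D_j/\gamma^2=\gamma\theta D_{j-1}$.

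Only the colored states need a new check, and again one of the two is plain. In continue mode, couple the trajectories to leave the level together. The discounted expected value of $f$ is then $0$, $\gamma(1-\theta)D_j$ or $\gamma\theta D_{j-1}$, according as the other state is plain, marked or flagged. In stop mode the two laws are within total variation distance $\theta$, which gives at most $\gamma\theta D_{j-1}$. All these values are at most $D_j/\gamma^2$. By comparison, $d_\sim(s_m^+,s_m^-)\le D_m$.

*The seeded distance.* Let $r_j=\min\{1,\underline d(s_j^+,s_j^-)\}$, so that $r_0=1$. From $(s_j^+,s_j^-)$, use the tester from the proof of Theorem 5. Then $X_2$ is marked. The state $Y_2$ is unmarked, and it is flagged with probability at least $1/3$.

If the tester stops, then $X_3=s_{j-1}^-$, while $Y_3=s_{j-1}^+$ with probability at least $\frac43\theta$. Lemma 1(c) gives

$$\underline d(s_j^+,s_j^-)\ge\tfrac43\gamma^3\theta\,r_{j-1}.\tag{7}$$

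If the tester continues, condition on the first two steps. With probability $1-\theta$ we have $X_3=s_j^+$. Then $Y_3$ is $s_j^-$ or lies in level $j-1$, so $\underline d(X_3,Y_3)\ge r_j$. With probability $\theta$ we have $X_3=s_{j-1}^-$. If $Y_2$ was flagged, then $Y_3$ is $s_{j-1}^+$ or lies in level $j$, so $\underline d(X_3,Y_3)\ge r_{j-1}$. Hence

$$\underline d(s_j^+,s_j^-)\ge\gamma^3\big((1-\theta)r_j+\tfrac13\theta\,r_{j-1}\big).\tag{8}$$

The right sides of (7) and (8) are at most $1$, so they are also lower bounds on $r_j$. Since

$$1-\gamma^3(1-\theta)\le3(1-\gamma)+\theta=\frac{10}{3H},$$

inequality (8) yields $r_j\ge\frac H{10}\gamma^3\theta\,r_{j-1}$. With $g=\max\{4/3,H/10\}$, we obtain $r_m\ge g^mD_m$, and so $\kappa\ge g^m$.

It remains to check that $g^{10}\ge1+H$. For $H\le40/3$ this follows from $(4/3)^{10}>43/3$. For larger $H$ it follows because $(H/10)^{10}/(1+H)$ is increasing. ∎
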